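\documentclass[conference]{IEEEtran}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}

\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\K}{\mathcal K}
\renewcommand{\L}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\E}{\mathbb E}
\newcommand{\NA}{\text{NA}}
\newcommand{\A}{\text{A}}
\newcommand{\Bern}{\text{Bern}}

\begin{document}

\title{Aldridge's Bounds for Adaptive Group Testing:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
In group testing, a few defective items are to be found among many by testing pools of items. A 2012 theorem of Aldridge states that the number of tests needed, adaptively or nonadaptively, lies between two mutual information bounds of Atia and Saligrama. It is stated for a fixed number of defectives, a fixed error probability, and any model in which a test depends only on how many defectives it contains.

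In that generality the lower bound is false. We give a short proof of the theorem for every model in which it is true. These are exactly the models in which Bernoulli pools attain the Shannon capacity of the test channel. They include the noise-free and addition models, but not the dilution model with two or more defectives. The same proof gives the upper bound, and a corrected lower bound, for all the models. It rests on one use of Markov's inequality and one use of Jensen's inequality.
\end{abstract}

\section{Introduction}

\emph{Group testing}, introduced by Dorfman \cite{dorfman}, is the search for $K$ defective items among $N$ by means of tests on \emph{pools} of items. In the simplest model a test reports whether its pool contains a defective. More generally, the outcome is random, with a distribution determined by the number of defectives in the pool. One then says that \emph{only defects matter}.

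The tester may work in either of two ways:
\begin{itemize}
  \item \textbf{Nonadaptively}, choosing every pool before seeing any outcome;
  \item \textbf{Adaptively}, choosing each pool in the light of the outcomes so far.
\end{itemize}
Write $T^*_\NA$ and $T^*_\A$ for the least numbers of tests that give error probability at most $\epsilon$ in the two cases.

Atia and Saligrama \cite{atia} studied pools with independent Bernoulli entries, and obtained bounds $\underline T$ and $\overline T$ in terms of mutual information. Aldridge \cite[Theorem 2]{aldridge} compared adaptive testing to channel coding with feedback, and stated that
\begin{equation}
  \underline T - o(\log N) \leq T^*_\A \leq T^*_\NA \leq \overline T + o(\log N) \label{claim}
\end{equation}
for fixed $K$, fixed $\epsilon\in(0,1)$, and every model where only defects matter.

Our aim is a simple proof of \eqref{claim}. No proof can cover every model, because the first inequality is sometimes false; Section III has an elementary counterexample. We prove instead that \eqref{claim} holds if and only if $B=C$, where $B$ is the most information a Bernoulli pool can yield and $C$ is the Shannon capacity of the test channel. For every model, \eqref{claim} holds once $\underline T$ is multiplied by $B/C$.

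The proof is short because both $\underline T$ and $\overline T$ equal $(K/B)\log N$ to first order. The upper bound then follows from Markov's inequality and the law of large numbers, with no error exponents. The lower bound follows from Jensen's inequality, with no genie, entropy expansion or typical set. We do not assume any result of \cite{aldridge} or \cite{atia}, or any coding theorem. These techniques are classical in channel coding, and we credit them where they are used. We have not found the necessity of $B=C$ in the literature.

Section II sets up the notation and proves the upper bound. Section III gives the counterexample, states the corrected theorem (Theorem 2) and proves the lower bound, and Section IV concludes. The Appendix shows that \eqref{claim} fails whenever $B<C$. It is not needed for the proof of the bounds.

\section{Information theoretic bounds\\ for nonadaptive group testing}

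Throughout, $K\geq1$ and $\epsilon\in(0,1)$ are fixed, $N\to\infty$, and logarithms are natural unless marked otherwise. The defective set $\K$ is uniform among the $K$-subsets of the items, and the error probability is averaged over $\K$. We put $X_{it}=1$ if item $i$ is in pool $t$, and $X_{it}=0$ otherwise.

A \emph{model} is a list of distributions $W_0,\dots,W_K$ on an alphabet $\mathcal Y$. A pool with $k$ defectives gives an outcome distributed as $W_k$, whatever has happened before. We assume that the $W_k$ are not all equal, since otherwise testing is useless. For ease of notation $\mathcal Y$ is finite and has no unused letters; other alphabets are treated at the end of Section III. The three models named in \cite{aldridge} have $\mathcal Y=\{0,1\}$:
\begin{itemize}
  \item \textbf{Noise-free model}: $W_0(1)=0$, and $W_k(1)=1$ for $k\geq1$.
  \item \textbf{Addition model}: $W_0(1)=q<1$, and $W_k(1)=1$ for $k\geq1$.
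  \item \textbf{Dilution model}: $W_k(0)=u^k$, where $0<u<1$.
\end{itemize}

To describe a single test, let $\vec X=(X_1,\dots,X_K)$ have IID $\Bern(p)$ entries with sum $|\vec X|$, and let $Y$ have conditional distribution $W_{|\vec X|}$. For $1\leq j\leq K$, define the mutual information
\[
  I_j(p) = I(X_{K-j+1},\dots,X_K : X_1,\dots,X_{K-j},Y).
\]
The bounds in \eqref{claim} are\footnote{Our $j$ is $K-|\L|$ in the notation of \cite{aldridge}. The numerator of $\overline T$ is misprinted there with $|\L|$ in place of $j$, which for $K=1$ and proper subsets $\L$ would give $\overline T=0$. We follow the result being quoted, \cite[Theorem III.1]{atia}.}
\begin{align*}
  \underline T &= \min_p\max_{1\leq j\leq K}\frac{\log\binom{N-K+j}{j}}{I_j(p)},\\
  \overline T &= \min_p\max_{1\leq j\leq K}\frac{\log\big[\binom{N-K}{j}\binom Kj\big]}{I_j(p)}.
\end{align*}
Finally, let
\[
  B=\max_p I_K(p)=\max_p I(\vec X:Y)>0 .
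\]

\begin{theorem}
  For fixed $K$ and $\epsilon$, and any model where only defects matter, both $\underline T$ and $\overline T$ equal $(K/B+o(1))\log N$, and
  \[ T^*_\NA\leq (K/B+o(1))\log N . \]
\end{theorem}

\begin{IEEEproof}
  Let $a_i=I(X_i:X_1,\dots,X_{i-1},Y)$. By symmetry we may replace $X_i$ here by $X_K$, so $a_1\leq\dots\leq a_K$. By the chain rule and independence, $I_j(p)$ is the sum of the last $j$ of these numbers. Hence
  \begin{equation}
    I_j(p)\geq \frac jK\, I_K(p). \label{sym}
  \end{equation}
  The numerators in $\underline T$ and $\overline T$ are $(1+o(1))j\log N$ and do not involve $p$. Since \eqref{sym} gives $\max_j j/I_j(p)=K/I_K(p)$, the first assertion follows.

  Now let $p$ attain $B$, fix $\delta>0$, and perform $T=\lceil(1+\delta)(K/B)\log N\rceil$ tests with all $X_{it}$ IID $\Bern(p)$. For a set $\cS$ of at most $K$ items, put
  \[
    \Lambda(\cS)=\prod_{t=1}^T P\big(Y_t\mid (X_{it})_{i\in\cS}\big),
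  \]
  where $P$ is the single-test distribution of $Y$ given $|\cS|$ of the entries of $\vec X$. Our estimate is a $K$-set maximising $\Lambda$.

  Condition on $\K$, on the entries $X_{it}$ with $i\in\K$, and on the outcomes. The remaining entries are still IID $\Bern(p)$. So if a $K$-set $\cS$ meets $\K$ in $\L$, then $\Lambda(\cS)$ has conditional mean $\Lambda(\L)$. There are at most $N^{K-|\L|}$ such sets. An error requires $\sum_{\cS\neq\K}\Lambda(\cS)\geq\Lambda(\K)$, so by Markov's inequality its conditional probability is at most
  \begin{equation}
    \sum_{\L\subsetneq\K}N^{K-|\L|}\,\frac{\Lambda(\L)}{\Lambda(\K)}. \label{markov}
  \end{equation}
  With $j=K-|\L|$, the law of large numbers and \eqref{sym} give
  \[
    \frac1T\log\frac{\Lambda(\K)}{\Lambda(\L)}\to I_j(p)\geq\frac{jB}{K}
  \]
  in probability. Thus, with probability tending to $1$, each of the $2^K-1$ terms of \eqref{markov} is at most $N^{-\delta/2}$. The average error probability therefore tends to $0$, and some fixed design does at least as well as the average. As $\delta$ was arbitrary, we are done.
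\end{IEEEproof}

Results of this kind for fixed $K$ go back to Malyutov \cite{mal78,malyutov}, and symmetry inequalities like \eqref{sym} are known in that literature and in fingerprinting \cite{moulin}. Atia and Saligrama \cite{atia} prove the upper bound through Gallager's error exponents, and Scarlett and Cevher \cite{sc} through a threshold decoder. The bound \eqref{markov} is a close relative of the latter, and is a form of the random coding union bound \cite{ppv}.

\section{Adaptive group testing}

An adaptive tester can learn enough to treat different defectives differently. The following example shows that this can break the first inequality of \eqref{claim}.

Let $K=3$, and let a test be positive when it contains exactly one defective. A Bernoulli pool is positive with probability $3p(1-p)^2\leq 4/9$. So $B=h(4/9)<\log 2$, where $h$ is the binary entropy, and $\underline T\geq3.02\log_2N$ for large $N$. Now split the items at random into three parts and test each part. All three tests are positive exactly when each part holds one defective, which has probability $2/9$. A number of attempts depending only on $\epsilon$ finds such a split with probability at least $1-\epsilon$, and three binary searches finish the job. Hence $T^*_\A\leq3\log_2N+O(1)$.

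The gap in \cite{aldridge} is in its Appendix, which evaluates the information in each test as if the entries $(X_{it})_{i\in\K}$ were IID $\Bern(p)$. In an adaptive design they need not be. The defectives behave like the senders of a multiple access channel, where feedback can increase capacity \cite{gw}. Indeed, a second counterexample can be read off from work on the adder channel. If $K=2$ and a test reports its number of defectives, then $\underline T\sim\frac43\log_2N$, whereas about $1.266\log_2N$ adaptive tests suffice \cite{fhj}.

To repair the statement, let $C$ be the maximum of $I(\vec X:Y)$ over \emph{all} distributions of $\vec X$ on $\{0,1\}^K$. This is the capacity of the channel $k\mapsto W_k$, and $B\leq C$. We use the first-order condition for this maximum \cite[Theorem 4.5.1]{gallager}: if $Q$ is the output distribution of a maximising input, and $D$ denotes relative entropy, then
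\begin{equation}
  D(W_k\,\|\,Q)\leq C\qquad(0\leq k\leq K), \label{kkt}
\end{equation}
with equality for each $k$ that has positive probability under that input.

\begin{theorem}
  Fix $K$, $\epsilon\in(0,1)$, and a model where only defects matter.
  \begin{itemize}
    \item[(a)] As $N\to\infty$,
    \[
      \frac BC\,\underline T-o(\log N)\leq T^*_\A\leq T^*_\NA\leq\overline T+o(\log N).
    \]
    In particular, \eqref{claim} holds if $B=C$.
    \item[(b)] If $B<C$, there is a $c>0$, not depending on $\epsilon$, such that $T^*_\A\leq\underline T-c\log N$ for all large $N$. So the first inequality of \eqref{claim} fails.
  \end{itemize}
\end{theorem}

\begin{IEEEproof}
  Part (b) is proved in the Appendix. In part (a), Theorem 1 gives the last inequality, and the middle one holds because every nonadaptive strategy is also an adaptive one. It remains to prove the first.

  Take $Q$ as in \eqref{kkt}. Expanding about $s=0$ gives
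  \[
    \lambda(s):=\max_k\sum_y Q(y)\left(\frac{W_k(y)}{Q(y)}\right)^{1+s}\leq e^{sC+O(s^2)}
  \]
  for $0<s\leq1$. Consider a strategy with $T$ tests and error probability at most $\epsilon$. By fixing its random choices we may take it to be deterministic. For each of the $M=\binom NK$ candidate sets $\cS$, let
  \[
    R_\cS(y_1,\dots,y_T)=\prod_{t=1}^T\frac{W_{k_t}(y_t)}{Q(y_t)},
  \]
  where $k_t$ counts the members of $\cS$ in the pool chosen after outcomes $y_1,\dots,y_{t-1}$. Write $\E_Q$ for expectation when the $y_t$ are IID with distribution $Q$.

  Since $k_t$ depends only on earlier outcomes, averaging over $y_T,\dots,y_1$ in that order gives $\E_Q R_\cS^{1+s}\leq\lambda(s)^T$. If $\hat\K$ is the estimate, the success probability is $M^{-1}\E_Q R_{\hat\K}$. So by Jensen's inequality,
  \begin{equation}
    \big(M(1-\epsilon)\big)^{1+s}\leq\E_Q R_{\hat\K}^{1+s}
      \leq\sum_\cS\E_Q R_\cS^{1+s}\leq M\lambda(s)^T. \label{jensen}
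  \end{equation}
  Taking logarithms and dividing by $s$,
  \[
    \log M+(1+1/s)\log(1-\epsilon)\leq T\big(C+O(s)\big).
  \]
  The choice $s=(\log N)^{-1/2}$ gives
  \[
    T\geq (K/C)\log N-O\big(\sqrt{\log N}\big),
  \]
  which is $(B/C)\underline T-o(\log N)$ by Theorem 1.
\end{IEEEproof}

The moment bound \eqref{jensen} is Arimoto's method for the strong converse \cite{arimoto}, which is known to allow feedback \cite{pv}. It covers every fixed $\epsilon$, whereas Fano's inequality, used in \cite{aldridge}, loses a factor $1-\epsilon$. That channel capacity limits adaptive testing was observed by Baldassini, Johnson and Aldridge \cite{bja}, who count outcomes in the noise-free case and cite the strong converse with feedback in noisy cases. Johnson \cite{johnson} gives finite-length converses using causal conditioning and typical sets.

The condition $B=C$ is easy to decide for the standard models.
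\begin{itemize}
  \item Suppose $W_1=\dots=W_K$. Then $I(\vec X:Y)$ depends only on the probability that $|\vec X|=0$, and $(1-p)^K$ takes every value in $[0,1]$. So $B=C$ and \eqref{claim} holds. This covers the noise-free and addition models, any other memoryless noise applied to the noise-free outcome, and every model with $K=1$.
  \item Take the dilution model with $K\geq2$. If $B=C$, then some Bernoulli input with $0<p<1$ attains $C$, so equality holds in \eqref{kkt} for $k=0,1,2$. But $D(W_k\,\|\,Q)$ is a strictly convex function of $W_k(0)$, and cannot take the same value at $1$, $u$ and $u^2$. So $B<C$ and \eqref{claim} fails.
\end{itemize}

For an infinite alphabet $\mathcal Y$, read probabilities as densities with respect to $\overline W=(K+1)^{-1}\sum_kW_k$. A test carries information at most $\log(K+1)$, so the law of large numbers still applies. The only change is in the lower bound, where we replace $Q$ by $(1-\delta)Q+\delta\overline W$. This makes the ratios $W_k/Q$ bounded, which justifies the expansion of $\lambda(s)$. It adds at most $-\log(1-\delta)$ to the right side of \eqref{kkt}, and we let $\delta\to0$ at the end.

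\section{Conclusion}

For a fixed number of defectives and a fixed error probability, the bounds \eqref{claim} hold precisely when Bernoulli pools attain the capacity of the test channel. In that case $T^*_\A$ and $T^*_\NA$ are both $(K/C+o(1))\log N$, so adaptivity gains nothing to first order.

In every other model where only defects matter, adaptive testing beats $\underline T$ by a constant factor, which is asymptotically at most $C/B$. We have not determined the best factor, even for the dilution model.

\section*{Appendix. \ Beating Bernoulli pools when $B<C$}

Here we prove Theorem 2(b). We first reduce it to finding a fixed block of tests that carries more than $B$ per test. We then construct such a block, assuming that the defectives can be given different roles, and finally remove that assumption.

\subsection*{Step 1: Reduction to one block}

In a \emph{block} of length $b$, the items receive IID \emph{labels} and $b$ tests are performed. Whether an item joins a given test is a fixed function of its label and of the earlier outcomes in the block. (Labels play the part of code trees \cite{kramer}.) Given all the labels, the distribution of the outcome vector $\vec Y$ is a symmetric function of the labels $\vec A=(A_1,\dots,A_K)$ of the defectives.

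The proofs of \eqref{sym} and \eqref{markov} used only this symmetry and the fact that the entries were IID. So we may repeat the block with fresh labels, and apply the proof of Theorem 1 with $(\vec A,\vec Y)$ in place of $(\vec X,Y)$. This gives
\[
  T^*_\A\leq\left(\frac{bK}{I(\vec A:\vec Y)}+o(1)\right)\log N .
\]
It therefore suffices to find a block, not depending on $N$ or $\epsilon$, with $I(\vec A:\vec Y)>bB$.

\subsection*{Step 2: A direction of improvement}

Let $p\in(0,1)$ attain $B$, let $(\vec X,Y)$ be the corresponding single test, and now let $Q$ be the distribution of this $Y$. Put $f(\vec x)=D(W_{|\vec x|}\,\|\,Q)$, so that $\E f(\vec X)=B$. For any input $\vec X'$, whose outcome $Y'$ has distribution $Q'$, the definitions give
\begin{equation}
  I(\vec X':Y')=\E f(\vec X')-D(Q'\,\|\,Q). \label{id}
\end{equation}
If $f$ were constant, this would give $C\leq B$. So $f$ is not constant.

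Put $Z_i=X_i-p$. The products $\prod_{i\in S}Z_i$, for $S\subseteq\{1,\dots,K\}$, form an orthogonal basis for the functions of $\vec X$. As $f$ is symmetric, we can fix $j\geq1$ with
\[
  d_j:=\E\big[f(\vec X)Z_1\cdots Z_j\big]\neq0 .
\]
Recall that $D(Q'\,\|\,Q)\leq\E_Q(Q'/Q-1)^2$, because $\log x\leq x-1$. So \eqref{id} gives
\[
  I_K(p+\eta)=B+\frac{Kd_1}{p(1-p)}\,\eta+O(\eta^2).
\]
Since $p$ is a maximiser, $d_1=0$. Hence $j\geq2$.

Suppose now that $\vec X'$ has density $1+\eta Z_1\cdots Z_j$ relative to $\vec X$, where $|\eta|\leq1$. Then $Q'/Q=1+\eta\,\E[Z_1\cdots Z_j\mid Y]$ is within $|\eta|$ of $1$, so
\begin{equation}
  I(\vec X':Y')\geq B+\eta d_j-\eta^2. \label{tilt}
\end{equation}

\subsection*{Step 3: A block with roles}

In this step the defectives have \emph{roles} $1,\dots,K$. Their labels are independent, but each role may have its own label distribution and its own rule for joining tests. We construct such a block whose information $J=I(\vec A:\vec Y)$ exceeds $bB$. If $\vec X_t$ records which roles join test $t$, the chain rule gives
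\begin{equation}
  J=\sum_{t=1}^b I(\vec X_t:Y_t\mid Y_1,\dots,Y_{t-1}). \label{chain}
\end{equation}

\emph{Case 1: $Y$ is independent of $(X_1,\dots,X_j)$.} The function $\E[f(\vec X)\mid X_1,\dots,X_j]$ has mean $B$, and is not constant since $d_j\neq0$. Fix $X_1,\dots,X_j$ at values where it exceeds $B$, and leave the other entries Bernoulli. The outcome still has distribution $Q$, so by \eqref{id} this one test has $J>B$.

\emph{Case 2: $Y$ is not independent of $(X_1,\dots,X_j)$.} We use feedback to produce the density in \eqref{tilt}. Correlating senders through the receiver's estimation errors is an idea of Ozarow \cite{ozarow}, and the first-order gain from slight dependence is also exploited in \cite{nel}.

Let $\mu(Y)=\E[X_1\mid Y]$, and put
\[
  V_i=X_i-\mu(Y),\qquad c_m(Y)=\E[V_1\cdots V_m\mid Y].
\]
Thus $c_0=1$ and $c_1=0$. We claim that $c_2,\dots,c_j$ do not all vanish. Suppose they do. Since $\E c_2(Y)=p^2-\E\mu(Y)^2=-\operatorname{Var}\mu(Y)$, we get $\mu=p$ and $V_i=Z_i$. By symmetry, every nonempty product of distinct variables among $Z_1,\dots,Z_j$ then has conditional mean zero given $Y$. These means determine the conditional distribution of $(X_1,\dots,X_j)$, so we are in Case 1, a contradiction.

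Let $m\in\{2,\dots,j\}$ be least such that $c_m$ does not vanish. Put $n=j-m+1$, and define the windows $w_t=\{t,\dots,t+m-1\}$ for $1\leq t\leq n$. Perform $n$ independent $\Bern(p)$ tests, and set
\[
  \gamma=\prod_{t=1}^n c_m(Y_t),
\]
so that $|\gamma|\leq1$ and $\E\gamma^2>0$. Fix $\theta\in[-1,1]$ strictly between $0$ and $d_j$. Each role $i\leq j$ computes
\[
  U_i=\prod_{t\,:\,i\in w_t}\big(X_{it}-\mu(Y_t)\big),
\]
except that $U_1$ has the extra factor $\theta\gamma$. For $i>j$ put $U_i=0$. Role $i$ then joins one more test with probability $p+p(1-p)U_i$, which lies in $[0,1]$ as $|U_i|\leq1$. Its label consists of $X_{i1},\dots,X_{in}$ and an independent uniform variable for this last decision.

Given the inputs and outcomes of the first $n$ tests, the last input has density $\prod_{i\leq j}(1+U_iZ_i)$ relative to the Bernoulli input $\vec X$. Given only the outcomes, $\vec X_1,\dots,\vec X_n$ are independent and each is exchangeable. So for $S\subseteq\{1,\dots,j\}$,
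\[
  \E\Big[\prod_{i\in S}U_i\Bigm|Y_1,\dots,Y_n\Big]
   =(\theta\gamma)^{|S\cap\{1\}|}\prod_{t=1}^n c_{|S\cap w_t|}(Y_t).
\]
By the choice of $m$, this is zero unless each window is contained in $S$ or disjoint from $S$. Any two consecutive elements of $\{1,\dots,j\}$ share a window, so only $S=\emptyset$ and $S=\{1,\dots,j\}$ survive. Given the outcomes, the last input therefore has density $1+\theta\gamma^2Z_1\cdots Z_j$. By \eqref{tilt}, \eqref{chain} and $\gamma^4\leq\gamma^2$, this block of length $b=n+1$ has
\[
  J\geq bB+\theta(d_j-\theta)\,\E\gamma^2>bB .
\]

\subsection*{Step 4: Assigning the roles}

We separate the defectives by random binning, a standard device (see for example \cite{cai}). Choose $\delta>0$ with $(1-\delta)J>bB$. Choose $N_0$ so large that $K$ independent uniform choices among $N_0$ bins are distinct with probability at least $1-\delta/2$, and that Theorem 1 supplies a nonadaptive design for $N_0$ items with error probability at most $\delta/2$. Let that design have $b_0$ tests.

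Define a block in the sense of Step 1 as follows. An item's label consists of a uniform bin number and $r$ labels for each of the $K$ roles, all independent. First apply the design to the bins, treating each bin as one item, and call the outcomes $\vec Y_0$. Give the $K$ decoded bins the roles $1,\dots,K$ in increasing order. Then run the block of Step 3 a total of $r$ times, with each item using its successive labels for the role of its bin. Items in other bins join none of these tests.

Let $\beta$ list the bin numbers of the defectives. With probability at least $1-\delta$, each decoded bin holds exactly one defective. This event is determined by $(\beta,\vec Y_0)$, which is independent of the role labels. Given any value of $(\beta,\vec Y_0)$ in the event, the remaining tests are $r$ independent copies of the block of Step 3. As $\beta$ is a function of $\vec A$ and $\vec Y_0$ is a function of $\vec Y$, the chain rule gives
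\[
  I(\vec A:\vec Y)\geq I(\vec A:\vec Y\mid\beta,\vec Y_0)\geq(1-\delta)rJ .
\]
For a large enough constant $r$ this exceeds $(b_0+rb)B$, which is $B$ times the length of the block. By Step 1, Theorem 2(b) follows. \hfill$\blacksquare$

\end{document}
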